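# Brownian Paths Confined to a Convex Body: Exact Interpolation and Extrapolation at Uniform Polynomial Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Brownian motion and Brownian bridges conditioned to stay in a convex body $K\subset\mathbb R^d$. The body is known only through a membership test and two radii with $B(0,r)\subset K\subset B(0,R)$. We give an exact sampler for the position at a prescribed time, with expected cost at most $C(dR/r)^C$ for an absolute constant $C$. The bound does not depend on the sampling time, the horizon or the endpoints, and the endpoints may lie anywhere on the boundary, corners included. The same bound holds for exact draws from the quasi-stationary distribution and from the squared Dirichlet ground state. No expansion of the heat kernel is used. We also show that polynomial dependence on $R/r$ cannot be avoided, even by an approximate sampler.

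## 1 Introduction

Brownian paths under hard constraints appear in the exact simulation of diffusions, in ensembles of non-intersecting paths and in the study of killed processes. Two sampling problems are basic. *Extrapolation* asks for the position at time $t$ of a Brownian motion conditioned to survive until $t$. *Interpolation* asks for the position at time $t$ of a Brownian bridge conditioned to survive on $[0,T]$. Herbei and Somnath [1], building on [2–4], solve both problems on an interval, including boundary endpoints. They aim for one procedure that is exact and efficient in every parameter regime.

Two obstacles remain. First, their method rests on the image and sine series, which have no analogue for a general domain. Second, efficiency is not uniform even on an interval. For fixed interior $x\ne z$ and $t=T/2$, the acceptance probability of their Algorithm 3 decays like $e^{-(x-z)^2/(2T)}$ as $T\to0$.

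Other methods do not remove these obstacles. One can propose unconstrained paths and test them by $\varepsilon$-strong simulation [5, 6]. The number of proposals is then the reciprocal of the survival probability, which can be exponentially small in $d$ and $T$ and vanishes at boundary endpoints. The exact bridge sampler of Blanchet, Jin and Liu [7] treats diffusions with bounded smooth coefficients, with constants that depend on the dimension and a cost that grows with the horizon. Random-walk methods for convex bodies [8] and particle methods for quasi-stationary laws [9] are approximate. The polynomial-time algorithm of [10] for the ground energy of a polytope is quantum and approximate.

We remove both obstacles for all convex bodies (Theorem 1), and we show that the dependence on $R/r$ is of the right kind (Theorem 2). The construction has two layers. The inner layer samples a confined path with interior endpoints, at a cost polynomial in the number of time scales involved. The outer layer surrounds $t$ by a sequence of random time windows that exhaust $(0,T)$. Each window forgets the next larger one with a probability bounded below by an absolute constant. Only a geometric number of windows is visited, so the algorithm never has to reach the true endpoints.

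Several ideas come from earlier work.

- Regeneration is simulated by the multigamma coupler [11], in the Bernoulli-factory form of Lee, Doucet and Łatuszyński [12].
- The inner layer uses simulated tempering [14], which was applied to perfect simulation in [15]. As in the exchange algorithm [16], an auxiliary draw replaces an unknown ratio of normalizing constants. The inner layer also uses the proximal sampler [17] and the record-breaker construction of [18].
- The random windows are stopping domains, as in [19].
- The contraction behind Proposition 1 is a discrete form of a coupling known for bridges [20].
- Lemma 1(c) combines power coins [21] with Bernoulli races [22].

Section 2 collects the notation and the tools. Section 3 presents the algorithms and the main results, and Section 4 concludes. The longer proofs are in the Appendix.

## 2 Preliminaries

Throughout, $K$ is a compact convex set with interior $D$. By Brownian scaling we take $r=1$, except in the two theorems and in Appendix G. The *depth* $\operatorname{dep}(y)$ is the distance from $y$ to the complement of $K$. It is concave on $K$, so
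$$\operatorname{dep}((1-\rho)y)\ge\rho+(1-\rho)\operatorname{dep}(y),\qquad y\in K,\ 0\le\rho\le1.\tag{2.1}$$

As in [1], we work with exact real numbers. Arithmetic operations, comparisons, elementary functions and uniform variates cost one unit each, and so does a membership query. The letter $C$ denotes absolute constants, and $\operatorname{poly}(n_1,n_2,\dots)$ denotes a bound $C(2+n_1+n_2+\cdots)^C$. All constants are effective, and the algorithms use fixed valid values. Costs of repeated independent runs are added by Wald's identity.

Let $g_s$ be the Gaussian transition density and $p_s=g_sq_s$ the transition density killed on leaving $D$. Thus $q_s(w,y)$ is the probability that a bridge of duration $s$ from $w$ to $y$ stays in $K$. It is log-concave in $(w,y)$, and the survival probability of Brownian motion is log-concave in its starting point [23].

**Proposition 1.** *For $s>0$ and $w,w',y,y'\in D$,*
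$$\left|\log\frac{p_s(w,y)\,p_s(w',y')}{p_s(w,y')\,p_s(w',y)}\right|\le\frac{|w-w'|\,|y-y'|}{s}.$$

*Proof.* See Appendix A.

Put $\bar p_s(w,y)=p_s(w,y)/p_s(w,0)$. By Proposition 1, $\log\bar p_s(\cdot,y)$ is $(R/s)$-Lipschitz. Hence $\bar p_s(w,y)$ extends continuously to $(s,w)\in(0,\infty)\times K$, and it is bounded locally uniformly in $s$. For $x,z\in K$, the *interpolation law* and the *extrapolation law* have densities on $D$ proportional to
$$\bar p_t(x,y)\,\bar p_{T-t}(z,y)\qquad\text{and}\qquad\bar p_t(x,y),\tag{2.2}$$
respectively. For interior endpoints these are the usual conditional laws. By dominated convergence they are continuous in $(t,T,x,z)$ in total variation. For boundary endpoints they are therefore the limits from the interior, as in [1].

Let $\psi>0$ be the principal Dirichlet eigenfunction of $D$. For $x=z=0$ and $T=2t\to\infty$, the eigenfunction expansion shows that the two laws converge to the densities proportional to $\psi^2$ and $\psi$.

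A *window* is an interval $[\sigma,\sigma']$ of length $\tau$, with a starting point $w\in D$ and either a pinned end $w'\in D$ or an open end. Let $X^0$ be the corresponding Brownian bridge or Brownian motion. Its mean $c(s)$ is the *chord*, and $v_W(s)$ is its variance per coordinate. The *confined path* $X$ is $X^0$ conditioned to stay in $K$.

For windows inside $[0,T]$, with $T=\infty$ if the end is open, define
$$\varphi(s)=1-s/T,\qquad u(s)=s/\varphi(s),\qquad v(s)=s\varphi(s)=u(s)\varphi(s)^2 .$$
We will often use the identity
$$s'-s=\varphi(s)\varphi(s')\,\big(u(s')-u(s)\big).\tag{2.3}$$

The next result says that confinement keeps a path close to its chord, however near the boundary its endpoints are.

**Proposition 2.** *There is a number $A=C(d^{3/2}+R)\ge R$ such that, for every window and every $s_1\in(\sigma,\sigma']$ with $s_1<T$,*
$$\mathbb E\sup_{\sigma\le s\le s_1}\frac{|X_s-c(s)|}{\varphi(s)}\le A\sqrt{u(s_1)-u(\sigma)}.$$

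*Proof.* See Appendix B.

We end the section with two sampling tools. A *$p$-coin* is a procedure that returns heads with probability $p$, which need not be known.

**Lemma 1.** *Let $0<\varepsilon\le1/2$ be known.*

(a) *Suppose a procedure returns a value with law $Q$ and raises a flag with probability at least $2\varepsilon$. Let $\nu$ be the law of the value given the flag. Then $Q=\varepsilon\nu+(1-\varepsilon)Q^{\rm res}$, where $\nu$ and $Q^{\rm res}$ can both be sampled with $O(1/\varepsilon)$ expected runs.*

(b) *A $p$-coin with $p\ge2\varepsilon$ yields an $(\varepsilon/p)$-coin with $O(\varepsilon^{-2})$ expected flips.*

(c) *Let $\alpha,\alpha'$ be products with $n$ factors in total. Suppose that each factor is at least $1/(4e)$ and is available as a coin, and that $\alpha/\alpha'\le e^2$. Then an $\alpha/(20\alpha')$-coin takes $O(n^3)$ expected flips.*

*Proof.* See Appendix C.

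**Proposition 3.** *Let $N\ge2$ and $\Lambda\ge1$, and let $\gamma_N$ be the standard Gaussian law on $\mathbb R^N$. Let $V\ge0$ be convex and $\Lambda$-Lipschitz, with $V(0)=0$. Suppose that $V(\xi)$ can be bracketed to within $2^{-j}$ at cost $\operatorname{poly}(N,\Lambda)\,(1+j+\log(1+|\xi|))$. Then the law $\pi\propto e^{-V}\gamma_N$ can be sampled exactly at expected cost $\operatorname{poly}(N,\Lambda)$. Moreover, $|\xi|$ is stochastically smaller under $\pi$ than under $\gamma_N$.*

*Proof.* See Appendix D.

## 3 Exact Sampling under Survival in a Convex Body

**Theorem 1.** *There are an absolute constant $C$ and an algorithm with the following property. Given $d,r,R$ and a membership test for a convex body with $B(0,r)\subset K\subset B(0,R)$, the algorithm samples each of the following laws exactly, at expected cost at most $C(dR/r)^C$:*

1. *the interpolation law, for all $0<t<T<\infty$ and all $x,z\in K$;*
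2. *the extrapolation law, for all $t>0$ and all $x\in K$;*
3. *the densities proportional to $\psi^2$ and to $\psi$.*

### 3.1 Paths with interior endpoints

We start with a sampler whose cost still depends on the window. A *grid* is a finite partition of the window. Its *level-$n$ points* and *level-$n$ intervals* are obtained by bisecting every grid interval $n$ times.

**Proposition 4.** *Take a window, at most four prescribed times in it, and a number $0<\delta\le\min(1,\sqrt\tau)$ that does not exceed the depth of $w$ or of a pinned end $w'$. Put*
$$H=d+R+\tau+\log(2+\tau/\delta^2).$$
*These data determine a grid that contains the prescribed times and has $\operatorname{poly}(H)$ intervals $I$, each with $|I|\le\frac14\min_I(v_W+\delta^2)$.*

*At expected cost $\operatorname{poly}(H)$ one can generate a finite record of a confined path $X$. From this record, all level-$n$ values of $X$ can be revealed exactly at further cost $2^n\operatorname{poly}(H)$. In addition:*

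(i) *The record contains a number $\Xi\ge1$ with $\mathbb E\,\Xi^4\le\operatorname{poly}(H)$. For every $n$, the oscillation of $X-c$ on each level-$n$ subinterval of $I$ is at most $\Xi\,2^{-n/3}\min_I(v_W+\delta^2)^{1/2}$.*

(ii) *Let $s_0<s_1$ be grid points. Let $\mathcal K\subset[s_0,s_1]\times\mathbb R^d$ be a closed convex set with a membership test, whose slice at each time $s$ contains $B(c(s),\delta)$. One can decide whether the graph of $X$ over $[s_0,s_1]$ lies in $\mathcal K$, at expected cost $\operatorname{poly}(H)$.*

(iii) *For $\eta>0$, the probability that $\operatorname{dep}(X_s)<\eta\,(v_W(s)+\delta^2)^{1/2}$ for some $s$ is at most $\eta\operatorname{poly}(H)$.*

(iv) *For a pinned end, $q_\tau(w,w')$ is a product of $\operatorname{poly}(H)$ factors. Each factor is at least $1/(4e)$ and is available as a coin of expected cost $\operatorname{poly}(H)$.*

*Proof.* See Appendix E.

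### 3.2 Interpolation under survival

Fix $0<t<T<\infty$ and $x,z\in K$. Put
$$\ell(s)=x+(z-x)s/T,\qquad\rho(s)=\min(1,\sqrt{v(s)}),\qquad L=24A,\qquad\Gamma=25L^4 .$$
For $0<s\le a<T$, define
$$a^-=\max\{a-4R^2,\ u^{-1}(u(a)/\Gamma)\},\qquad Z_a(s,y)=\frac{|y-\ell(s)|}{\varphi(s)\sqrt{u(a)}},$$
$$B_a=\{y\in D:|y-\ell(a)|\le L\sqrt{v(a)}\},\qquad o_a=(1-\rho(a))\,\ell(a).$$
The reference point $o_a$ lies in $B_a$ and has depth at least $\rho(a)$. Time reversal $s\mapsto T-s$ gives the mirror objects $b^+=T-(T-b)^-$ and $Z_b^+(s,y)=|y-\ell(s)|\sqrt{u(b)}/s$ for $s\ge b$.

Set $a_0=t^-$, $a_{k+1}=(a_k^-)^-$, $b_0=t^+$ and $b_{k+1}=(b_k^+)^+$. Then $a_k\searrow0$ and $b_k\nearrow T$.

A *state of order $k$* is a pinned window $S=(\sigma,w,\sigma',w')$ with $0<\sigma<\sigma'<T$ such that
$$a_k-1\le\sigma\le a_k,\qquad b_k\le\sigma'\le b_k+1,\qquad Z_{a_k}(\sigma,w)\le4L,\qquad Z^+_{b_k}(\sigma',w')\le4L .$$
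An example is $S_k^\circ=(a_k,o_{a_k},b_k,o_{b_k})$. Let $\mu_S$ be the law of $X_t$ for the confined path on $S$. We measure the difficulty of a state by
$$\delta(S)=\min\{\operatorname{dep}(w),\operatorname{dep}(w'),\rho(\sigma),\rho(\sigma'),\sqrt\tau\},\qquad h(S)=\log\big(2+\tau/\delta(S)^2\big).$$

Algorithm 1 passes from a state of order $k+1$ to a state of order $k$. In it we write $a=a_k$, $a'=a^-$, $b=b_k$, $b'=b^+$ and $\lambda_n=(4-\frac1{n+1})L$. For $\omega\in B_{a'}$ and $y\in B_a$, let $J(\omega,y)$ be the probability that the confined bridge from $(a',\omega)$ to $(a,y)$ satisfies $Z_a\le2L$ throughout. With $p=p_{a-a'}$, put
$$\chi(\omega,y)=\frac1{80e\,J(\omega,y)}\cdot\frac{p(o_{a'},y)\,p(\omega,o_a)}{p(\omega,y)\,p(o_{a'},o_a)}.\tag{3.1}$$

**Algorithm 1** (one step from a state $S$ of order $k+1$).

1. Generate the confined path $X$ on $S$ by Proposition 4, with $\delta=\delta(S)$ and prescribed times $a',a,b,b'$.
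2. Let $\sigma_1$ be the first $s\in(\sigma,a)$ such that, for some $n$, $s$ is a level-$n$ point and $Z_a(s,X_s)\ge\lambda_n$. Set $\sigma_1=a$ if there is no such time. Define $\sigma_1'\ge b$ by the mirror rule, moving backward from $\sigma'$.
3. Test the event $\mathcal G$ that $Z_a(s,X_s)\le2L$ on $[\sigma,a]$, that $X_{a'}\in B_{a'}$ and $X_a\in B_a$, and that the three mirror conditions hold.
4. If $\mathcal G$ holds, flip a $\chi(X_{a'},X_a)$-coin and its mirror coin. Raise the flag if both show heads.
5. Output $S'=(\sigma_1,X_{\sigma_1},\sigma_1',X_{\sigma_1'})$.

Step 2 stops the path before it can move far from $\ell$, and this is what makes the regeneration probability uniform in $S$. The increasing thresholds $\lambda_n$ force the stop to occur at a point where the path can be evaluated exactly. Let $Q_k(S,\cdot)$ be the law of $S'$.

**Lemma 2.** *Almost surely, Step 2 is well defined and $S'$ is a state of order $k$. Moreover $\mu_S=\int Q_k(S,dS')\,\mu_{S'}$.*

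**Lemma 3.** *Put $\varepsilon_0=10^{-7}$. The flag has probability at least $2\varepsilon_0$. Given the flag, $S'$ has a law $\nu_k$ that does not depend on $S$. Algorithm 1 has expected cost $\operatorname{poly}(d,R,k,h(S))$.*

**Lemma 4.** *For every $p\ge1$ there is a constant $C_p$ such that*
$$\|h(S')\|_{L^p}\le C_p\big((k+1)\log\Gamma+\log(1+h(S))\big).$$
*Also, $h(S_k^\circ)\le C(k+1)\log\Gamma$.*

*Proof of Lemmas 2–4.* See Appendix F.

By Lemmas 1(a) and 3,
$$Q_k(S,\cdot)=\varepsilon_0\nu_k+(1-\varepsilon_0)Q_k^{\rm res}(S,\cdot),$$
and each component can be sampled with $O(1)$ expected runs of Algorithm 1.

**Algorithm 2** (exact interpolation).

1. Draw $k_*$ with $\mathbb P(k_*=k)=\varepsilon_0(1-\varepsilon_0)^k$ for $k\ge0$.
2. Draw $S_{k_*}\sim\nu_{k_*}$ by running Algorithm 1 from $S^\circ_{k_*+1}$ until the flag is raised.
3. For $k=k_*-1,\dots,0$, draw $S_k\sim Q_k^{\rm res}(S_{k+1},\cdot)$.
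4. Output a draw from $\mu_{S_0}$, using Proposition 4 with prescribed time $t$.

*Proof of Theorem 1, part 1.* Start from $S_n^\circ$, apply $Q_{n-1},\dots,Q_0$, and then draw from $\mu_{S_0}$. By Lemma 2 the result has law $\mu_{S_n^\circ}$. Splitting the kernels, starting with $Q_0$, shows that $S_0$ has law
$$\sum_{k<n}\varepsilon_0(1-\varepsilon_0)^k\,\nu_kQ^{\rm res}_{k-1}\cdots Q_0^{\rm res}+(1-\varepsilon_0)^n\,\big(Q^{\rm res}_{n-1}\cdots Q_0^{\rm res}\big)(S_n^\circ,\cdot).$$
The output of Algorithm 2 is therefore within $(1-\varepsilon_0)^n$ of $\mu_{S_n^\circ}$ in total variation. As $n\to\infty$, we have $(a_n,o_{a_n})\to(0,x)$ and $(b_n,o_{b_n})\to(T,z)$. By the continuity of (2.2), $\mu_{S_n^\circ}$ converges to the interpolation law. Hence the output is exact.

For the cost, condition on $k_*$, set $S_{k_*+1}=S^\circ_{k_*+1}$, and put $m_k=\|h(S_k)\|_{L^p}$. Both $\nu_k$ and $Q^{\rm res}_k(S,\cdot)$ are at most $\varepsilon_0^{-1}Q_k(S,\cdot)$. For any constant $C'$, the function $C'\log(1+h)-h/2$ is bounded above. Lemma 4 therefore gives, with a new $C_p$,
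$$m_k\le C_p(k+1)\log\Gamma+\tfrac12m_{k+1}.$$
It follows that $m_k\le C_p'(k_*+1)\log\Gamma$ for all $k\le k_*+1$. Take $p$ to be a sufficiently large absolute constant. By Lemma 3 and Proposition 4, the expected cost given $k_*$ is $\operatorname{poly}(d,R,k_*)$. Averaging over the geometric variable $k_*$ completes the proof. $\square$

### 3.3 Extrapolation under survival and the infinite horizon

*Proof of Theorem 1, part 2.* Take $T=\infty$, so that $\varphi=1$, $u(s)=v(s)=s$ and $\ell(s)=x$. Every window now has an open end at $\sigma'=t$. Delete all mirror objects and conditions from Section 3.2. Propositions 2 and 4 cover open ends, and Appendix F treats this case too. Thus Lemmas 2–4 hold, and the preceding proof applies. The law $\mu_{S_n^\circ}$ now has density proportional to $\bar p_{t-a_n}(o_{a_n},y)$, which converges to the extrapolation law. $\square$

*Proof of Theorem 1, part 3.* Take $x=z=0$, with $T=2t$ for $\psi^2$ and with an open end for $\psi$. Suppose that $k_*=k$ and $t\ge100R^2(k+2)$. Then every step $a\mapsto a^-$ or $b\mapsto b^+$ that is used has length $4R^2$, and $v\ge1$ on all windows used. Hence $Z_a\le2R<L$ on $K$. No early stop occurs, and $B_a=D$, $J=1$ and $o_a=0$.

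Given $k_*=k$, the output law is therefore the same law $\mu^{(k)}$ for all such $t$. Letting $t\to\infty$ in parts 1 and 2 shows that $\sum_k\varepsilon_0(1-\varepsilon_0)^k\mu^{(k)}$ is the required limit law. To sample it, draw $k_*$ first and then set $t=100R^2(k_*+2)$. The cost bound given $k_*$ is uniform in $t$, so it still applies. $\square$

### 3.4 Some computational remarks

By the Markov property, a skeleton at $n$ prescribed times takes $n$ calls to the sampler. For $d=1$ we can centre the interval, so that $R=r$. The cost per draw is then bounded by an absolute constant in all the regimes of [1].

For $K=\{0\le y_1\le\dots\le y_d\le a\}$, a translation gives $R/r=O(d^{3/2})$. Thus $d$ non-intersecting bridges between two walls can be sampled exactly at cost $\operatorname{poly}(d)$, for any horizon and any endpoints, coinciding or not.

Uniform sampling from a convex body is possible with only logarithmic dependence on $R/r$ [8]. This is not so for confined Brownian paths.

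**Theorem 2.** *For each $d\ge3$, let $r=1/2$ and $R=20\cdot3^{d-1}$. There is a horizon $T$ with the following property. Suppose that an algorithm samples the interpolation law with $x=z=0$ and $t=T/2$ to total variation error $0.01$, for every convex body with these radii. Then on some such body it makes at least $C^{-1}(R/r)^{1/9}$ expected membership queries. In particular, no sampler has cost polynomial in $d$ and $\log(R/r)$.*

*Proof.* See Appendix G.

## 4 Conclusion

Convexity alone is enough for exact interpolation and extrapolation of confined Brownian paths. The cost is polynomial in the dimension and the aspect ratio, and it is uniform over times and endpoints. Proposition 1 takes over the role of the series representations, and ratios of heat kernels are realized as coins instead of being evaluated. Theorem 1 is a complexity result: its constants and exponents are large, and we do not claim that the algorithm is practical as it stands. The optimal exponents remain to be determined.

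## Appendix A. Proof of Proposition 1

Let $\mu$ be $\kappa$-strongly log-concave and let $\mu_\theta\propto e^{\langle\theta,\cdot\rangle}\mu$. The Brascamp–Lieb inequality [23] gives $\operatorname{Var}_{\mu_\theta}f\le\operatorname{Lip}(f)^2/\kappa$. A directional derivative of $\theta\mapsto\mu_\theta(f)$ is the covariance of $f$ with a linear function, so
$$\operatorname{Lip}\big(\theta\mapsto\mu_\theta(f)\big)\le\operatorname{Lip}(f)/\kappa.\tag{A.1}$$

Put $h=s/n$, $k_1=g_h$ and $k_{m+1}(w,y)=\int_Kg_h(w,\xi)k_m(\xi,y)\,d\xi$. The ratio $k_m/g_{mh}$ is the probability that a discrete bridge stays in $K$. It is log-concave by Prékopa's theorem, so $k_m(\cdot,y)$ is $1/(mh)$-strongly log-concave. Differentiation under the integral gives
$$\nabla_y\log k_n(w,y)=(\mathbb EY_{n-1}-y)/h .$$
Here $Y_0=w$, and given $Y_{j-1}=\zeta$ the point $Y_j$ has density proportional to $g_h(\zeta,\xi)\mathbf 1_K(\xi)k_m(\xi,y)$, with $m=n-j$.

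This density is the tilt by $\zeta/h$ of an $\frac{m+1}{mh}$-strongly log-concave law. By (A.1), the step multiplies Lipschitz constants by at most $m/(m+1)$. The product of these factors over $m=1,\dots,n-1$ is $1/n$. Hence $w\mapsto\nabla_y\log k_n(w,y)$ is $(1/s)$-Lipschitz.

Integrating along $[y,y']$ gives the claim for $k_n$. Finally, $k_n\to p_s$ as $n\to\infty$ through powers of two. $\square$

## Appendix B. Proof of Proposition 2

**Step 1: a gradient bound.** Let $f$ be smooth and concave on the open ball $B(y,\rho)$, and suppose that $\Delta f+|\nabla f|^2\le M^2$ there. We claim that
$$|\nabla f(y)|\le C\sqrt d\,(M+d/\rho).\tag{B.1}$$
Let $\zeta$ be the $L^2$-normalized Dirichlet ground state of the cube with centre $y$ and half-side $\rho/(2\sqrt d)$. Then $\|\nabla\zeta\|_2=\pi d/\rho$. Put $E^2=\int\zeta^2|\nabla f|^2$. Integration by parts gives $E^2\le M^2+2\|\nabla\zeta\|_2E$, so $E\le M+2\pi d/\rho$.

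By concavity, $|\nabla f(y-\xi)|\ge\langle\nabla f(y),\xi/|\xi|\rangle_+$. The symmetries of the cube then give $E^2\ge|\nabla f(y)|^2/(2d)$, which proves (B.1).

**Step 2: survival probabilities.** If $w\in D$ and $0<\rho\le\min\{1,\sqrt s,\operatorname{dep}(y)\}$, we claim that
$$|\nabla_y\log q_s(w,y)|\le C(d^{3/2}+R)/\rho.\tag{B.2}$$
By Proposition 1, the gradient is $(2/s)$-Lipschitz in $w$. Replacing $w$ by $\tilde w=(1-\rho)w$ therefore changes it by at most $2R/\rho$.

Put $q=q_s(\tilde w,\cdot)$ and $f=\log q$. The heat equation for $p_s$ becomes
$$\partial_sq=\tfrac12\Delta q-\langle y-\tilde w,\nabla q\rangle/s .$$
After rescaling time, the bridge is its chord plus $\sqrt s$ times a standard bridge. Since $K$ is convex and contains the chord, $\partial_sq\le0$. As $f$ is concave and nonpositive,
$$\Delta f+|\nabla f|^2\le\frac2s\langle y-\tilde w,\nabla f(y)\rangle\le-\frac2s\log q_s(\tilde w,\tilde w).$$
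By (2.1), $K$ contains the cube with centre $\tilde w$ and half-side $b=\rho/\sqrt d$. Since $s\ge b^2$, the first term of the sine series gives $q_s(\tilde w,\tilde w)\ge\exp(-d\pi^2s/(8b^2))$. Thus (B.1) applies with $M=\pi d/(2\rho)$, and (B.2) follows.

The survival probability of Brownian motion is log-concave and superharmonic in its starting point. Its logarithm therefore satisfies (B.1) with $M=0$, for every duration.

**Step 3: the mean.** We show that
$$|\mathbb EX_s-c(s)|\le C(d^{3/2}+R)\sqrt{v_W(s)}.\tag{B.3}$$
If $v_W(s)>1$, the bound $2R$ suffices. Otherwise put $\rho=\sqrt{v_W(s)}$ and $y_*=(1-\rho)c(s)$, which has depth at least $\rho$.

The density $e^{-U}$ of $X_s$ is a Gaussian density multiplied by two survival probabilities. So $U$ is $\rho^{-2}$-strongly convex, and Step 2 gives $|\nabla U(y_*)|\le C(d^{3/2}+R)/\rho$. Integration by parts gives $\mathbb E\langle\nabla U(X_s),X_s-y_*\rangle\le d$. Hence
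$$\rho^{-2}\,\mathbb E|X_s-y_*|^2\le d+|\nabla U(y_*)|\,\mathbb E|X_s-y_*|.$$
Together with $|y_*-c(s)|\le R\rho$, this proves (B.3).

**Step 4: fluctuations.** We use Hargé's inequality [24]. If $Y$ has a log-concave density with respect to the law of a Gaussian vector $Y^0$, then $\mathbb EF(Y-\mathbb EY)\le\mathbb EF(Y^0-\mathbb EY^0)$ for every convex $F$. This applies to the finite-dimensional marginals of $X$. By monotone convergence it applies to $F(\omega)=\sup_{[\sigma,s_1]}|\omega|/\varphi$.

For a standard Brownian motion $W$, the process $\varphi(s)W_{u(s)-u(\sigma)}$ is the centred bridge on $[\sigma,T]$. On the window, it equals in law $X^0-c$ plus an independent centred term. Jensen's and Doob's inequalities give
$$\mathbb EF(X^0-c)\le2\sqrt{d\,(u(s_1)-u(\sigma))},\qquad v_W(s)\le\varphi(s)^2(u(s)-u(\sigma)).$$
Adding the bound (B.3) for the mean completes the proof. $\square$

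## Appendix C. Proof of Lemma 1

We use Huber's linear Bernoulli factory [13]. If $\lambda>1$ and $\lambda p\le1-\varepsilon$, it produces a $\lambda p$-coin from at most $9.5\lambda/\varepsilon$ expected flips of a $p$-coin. In particular, if $p\ge2\varepsilon$, a $\frac{1-p}{1-\varepsilon}$-coin takes $O(1/\varepsilon)$ flips. Parts (a) and (b) follow [12].

(a) Let $p$ be the probability of the flag. To sample $\nu$, run the procedure until the flag is raised. To sample $Q^{\rm res}$, flip a $\frac{1-p}{1-\varepsilon}$-coin. On heads, run until the flag is not raised; this contributes at most $2$ expected runs. On tails, sample $\nu$. The resulting law is $(Q-\varepsilon\nu)/(1-\varepsilon)$.

(b) Draw $k$ with probability $\varepsilon(1-\varepsilon)^k$. Return heads if $k$ flips of the $\frac{1-p}{1-\varepsilon}$-coin all show heads. The probability of heads is $\sum_k\varepsilon(1-p)^k=\varepsilon/p$.

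(c) A $p$-coin gives a $p^{1/n}$-coin as follows. At stage $j=1,2,\dots$, flip the coin and return heads if it shows heads. Otherwise return tails with probability $1/(nj)$, and continue with the remaining probability. By the binomial series, tails has probability $1-p^{1/n}$. The expected number of flips is at most $1/p$.

Multiplying such coins gives coins for $\alpha^{1/n}$ and $\alpha'^{1/n}$. Each takes $O(n)$ flips, and each has probability at least $1/(4e)$.

Now run a walk on $\mathbb Z$ from $0$. Choose one of the two coins uniformly and flip it. On heads, move by $+1$ for the first coin and by $-1$ for the second. The odds of an upward move are $(\alpha/\alpha')^{1/n}$. By the gambler's ruin formula, the walk reaches $n$ before $-n$ with probability $b=\alpha/(\alpha+\alpha')$. It makes at most $n^2$ moves on average.

Since $1-b\ge1/10$, part (b) gives a $1/(20(1-b))$-coin. Its product with the $b$-coin is the required coin. $\square$

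## Appendix D. Proof of Proposition 3

Put $M=\lceil2\Lambda\sqrt N\rceil$ and $\pi_i\propto e^{-iV/M}\gamma_N$ for $0\le i\le M$. Decisions that involve $V$ are made by the series method [2]: we refine the brackets until the comparison with a uniform variate is settled. The required precision $j$ has a geometric tail.

**Step 1: kernels that mix from every starting point.** Fix $i$ and write $U=iV/M$.

The *radial move* draws a standard Gaussian vector $\mathsf G$. It proposes $\xi'=|\mathsf G|\,\xi/|\xi|$ and accepts with probability $\min(1,e^{U(\xi)-U(\xi')})$. At $\xi=0$ it stays put. This is a Metropolis update of the radius, so it preserves $\pi_i$.

Since $U$ is nondecreasing along rays, an inward proposal is accepted without evaluating $U$. The new point therefore always has norm at most $|\mathsf G|$. By invariance, this proves the stochastic domination in the proposition.

Put $h=1/(\Lambda^2N)$. The *proximal move* draws $\zeta=\xi+\sqrt h\,\mathsf G$, and then draws $\xi'$ from the law proportional to $e^{-|\xi'-\zeta|^2/(2h)}\pi_i(d\xi')$. This is a Gibbs update, so it preserves $\pi_i$.

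To draw $\xi'$, put $m=\zeta/(1+h)$ and $h'=h/(1+h)$. Propose from the Gaussian law with mean $m$ and covariance $\frac{Nh'}{N-1}\mathrm{Id}$, and accept with probability
$$\exp\Big(-\frac{|\xi'-m|^2}{2Nh'}-U(\xi')+U(m)-\frac{\Lambda^2Nh'}2\Big).$$
By the Lipschitz bound, the exponent lies between $-|\xi'-m|^2/(Nh')-1$ and $0$. Jensen's inequality shows that the acceptance rate is at least $e^{-3}$.

By (A.1), a proximal move contracts the Wasserstein distance $W_1$ by the factor $1/(1+h)$. Its Gaussian step also turns a $W_1$ distance $\eta$ into a total variation distance of at most $\eta/\sqrt h$. After a radial move, the $W_1$ distance to $\pi_i$ is at most $2\sqrt N$.

Let $P_i$ consist of one radial move followed by $\operatorname{poly}(N,\Lambda,\log(1/\eta))$ proximal moves. Then $P_i$ preserves $\pi_i$, and
$$\sup_\xi\|P_i(\xi,\cdot)-\pi_i\|_{TV}\le\eta .$$
All iterates after the radial move have expected norm at most $3\sqrt N$. The expected cost of $P_i$ is thus polynomial, uniformly in $\xi$. For $i=0$ we take $P_0(\xi,\cdot)=\gamma_N$ instead.

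**Step 2: tempering.** Define
$$\varrho_i=\pi_i(e^{-V/M}),\qquad\tilde\varrho_i=\int e^{-V/M}\,dP_i(0,\cdot).$$
Jensen's inequality gives $\varrho_i\ge e^{-1/2}$. The number $\tilde\varrho_i$ is within $\eta$ of $\varrho_i$, and an exact $\tilde\varrho_i$-coin is available.

Consider the following chain on pairs $(i,\xi)$. First update $\xi$ by $P_i$. Then propose $i+1$ with probability $1/4$ and $i-1$ with probability $1/4$, ignoring proposals outside $\{0,\dots,M\}$. Accept $i+1$ with probability $e^{-V(\xi)/M}$. Accept $i-1$ if a $\tilde\varrho_{i-1}$-coin shows heads.

Detailed balance for the level moves shows that the chain preserves exactly the law
$$\varpi(i,d\xi)\propto\frac{e^{-iV(\xi)/M}\,\gamma_N(d\xi)}{\tilde\varrho_0\cdots\tilde\varrho_{i-1}}.$$

The level process can be coupled, with failure probability at most $\eta$ per step, to the lazy symmetric walk that crosses the edge $\{i,i+1\}$ with probability $\varrho_i/4\ge1/8$. That walk has a uniform stationary law and spectral gap at least $1/(CM^2)$. After $n=\lceil CM^3\rceil$ steps it is at $0$ with probability at least $3/(4(M+1))$, from any start.

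Take $\eta=1/(4n(M+1))$. Then, from every state, the tempering chain is at level $0$ after $n$ steps with probability at least $1/(2(M+1))$. The mass of level $i$ under $\varpi$ is proportional to $\prod_{j<i}\varrho_j/\tilde\varrho_j\in[1/2,2]$. Hence level $M$ has mass at least $1/(4(M+1))$.

**Step 3: regeneration.** Let $Q$ consist of $n+1$ steps of the chain. Raise a flag if the level after $n$ steps is $0$. Given the flag, the final state has a fixed law $\nu$, because $P_0$ forgets $\xi$. Lemma 1(a) applies with $\varepsilon=1/(4(M+1))$. Iterating $\varpi=\varepsilon\nu+(1-\varepsilon)\varpi Q^{\rm res}$ gives
$$\varpi=\sum_{k\ge0}\varepsilon(1-\varepsilon)^k\,\nu\,(Q^{\rm res})^k .$$
So $\varpi$ can be sampled at polynomial expected cost. Repeat until the level is $M$, and return $\xi$. $\square$

## Appendix E. Proof of Proposition 4

Shift the window to $[0,\tau]$, and put
$$\kappa=2(1+\sqrt\tau),\qquad m(s)=\frac{\sqrt{v_W(s)+\delta^2}}{\kappa},\qquad\|\omega\|=\sup_s\frac{|\omega(s)|}{m(s)} .$$
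Note that $|v_W'|\le1$ and $\int_0^\tau(v_W+\delta^2)^{-1}ds\le CH$.

**Step 1: grids.** Let $\varepsilon\le1/4$. Starting from the prescribed times, bisect intervals until each satisfies $|I|\le\varepsilon\min_I(v_W+\delta^2)$. An interval created by bisection has length at least $\frac\varepsilon3\max_I(v_W+\delta^2)$. So there are at most $CH/\varepsilon$ intervals.

Write $X^0=c+\Pi_\xi+F$. Here $\Pi_\xi$ is a polygon on the grid and is linear in a standard Gaussian vector $\xi\in\mathbb R^N$, with $2\le N\le CdH/\varepsilon$. The process $F$ is independent of $\xi$ and consists of independent centred bridges on the grid intervals. At the grid points $|\Pi_\xi|\le\sqrt{v_W}\,|\xi|$. By concavity of $\sqrt{v_W}$ this holds everywhere, so $\|\Pi_\xi\|\le\kappa|\xi|$.

The reflection principle gives
$$\mathbb P(\|F\|>\eta)\le\frac{CdH}\varepsilon\exp\Big(-\frac{2\eta^2}{d\kappa^2\varepsilon}\Big).$$
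For each $\eta\le1$, some $\varepsilon$ with $1/\varepsilon\le\operatorname{poly}(H/\eta)$ makes this at most $1/2$. Using the grid for $\eta=1/8$, we obtain
$$\mathbb P(\|X^0-c\|\le1/4)\ge\tfrac12\,\mathbb P(|\xi|\le1/(8\kappa))\ge e^{-\operatorname{poly}(H)}.\tag{E.1}$$

**Step 2: a gauge.** Put $\vartheta=m-\delta/\kappa\in[0,1/2]$. This function vanishes at the pinned endpoints. By (2.1), the point $(1-\vartheta(s))c(s)$ has depth at least $m(s)$. Also
$$\int|(\vartheta c)'|^2\le CR^2\Big(1+\int\frac{ds}{v_W+\delta^2}\Big)\le\operatorname{poly}(H).$$
Let $\hat c$ be the polygon that interpolates $(1-\vartheta)c$ on any grid from Step 1. Then $\operatorname{dep}(\hat c(s))\ge m(s)/2$, and $\int|(\hat c-c)'|^2\le\operatorname{poly}(H)$. Define
$$G(\omega)=\inf\{\lambda>0:\ \hat c+(\omega-\hat c)/\lambda\text{ stays in }K\},\qquad\Phi(\lambda)=\mathbb P(G(X^0)\le\lambda).$$
The function $G$ is convex and $2$-Lipschitz for $\|\cdot\|$. Moreover $G(\omega)\le1$ exactly when $\omega$ stays in $K$.

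The Cameron–Martin formula, Jensen's inequality and (E.1) give
$$\Phi(1/2)\ge\mathbb P(\|X^0-\hat c\|\le1/4)\ge e^{-\frac12\int|(\hat c-c)'|^2}\,\mathbb P(\|X^0-c\|\le1/4)\ge e^{-\beta/2}.$$
Here $\beta=\operatorname{poly}(H)\ge2$ does not depend on the grid. Gaussian measures are log-concave [25], so $\log\Phi$ is concave. It is also nonpositive, and therefore
$$\Phi(1+\eta)\le e^{\beta\eta}\Phi(1),\qquad\Phi(1-\eta)\ge(1-2\beta\eta)\Phi(1)\qquad(\eta\ge0).\tag{E.2}$$
By concavity of the depth, $\operatorname{dep}(X_s)\ge(1-G(X))\,m(s)/2$. The second bound in (E.2) now proves (iii).

**Step 3: rejection sampling.** Fix the grid for which $\mathbb P(\|F\|\le1/(2\beta))\ge1/2$, and put
$$V(\xi)=2\beta\,\big(G(c+\Pi_\xi)-1\big)_+ .$$
This function is convex and $4\beta\kappa$-Lipschitz, and $V(0)=0$. For a polygon, the condition $G\le\lambda$ need only be tested at the grid points. So bisection in $\lambda$ brackets $V$, and Proposition 3 applies.

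The *proposal* is $c+\Pi_\xi+F$, where $\xi\sim e^{-V}\gamma_N$ (normalized) and $F$ is independent of $\xi$. We accept it if it stays in $K$. Since $V=0$ on that event, an accepted path has the confined law.

By independence and (E.2),
$$\gamma_N\big(G(c+\Pi_\xi)\le1+\eta\big)\le2\Phi(1+\eta+1/\beta)\le2e\,e^{\beta\eta}\,\Phi(1).$$
Integrating against $2\beta e^{-2\beta\eta}d\eta$ gives $\gamma_N(e^{-V})\le4e\,\Phi(1)$. The acceptance probability is therefore at least $1/(4e)$. This yields two comparisons:

- the accepted law is at most $4e$ times the proposal law;
- the proposal law is at most $1/\Phi(1)\le e^{\beta/2}$ times the law of $X^0$.

In the notation of Appendix D, $\Phi(1)$ equals $\varrho_0\cdots\varrho_{M-1}$ times the acceptance probability. Each $\varrho_i$ is available as a coin, by Proposition 3 applied to $iV/M$. This proves (iv), once the acceptance test is implemented in Step 5.

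**Step 4: the record.** On each $I$, use the Lévy–Ciesielski expansion of $F$. Generation $j\ge0$ has $2^j$ disjoint tents of height $\frac12(2^{-j}|I|)^{1/2}$, with standard Gaussian coefficients in $\mathbb R^d$. Write each scalar coefficient as $\sqrt{2\mathsf E}\cos(2\pi\mathsf U)$, with $\mathsf E$ exponential and $\mathsf U$ uniform.

Let $n_I$ be the least $n$ such that $\mathsf E\le(j+1)^2$ throughout all generations $j\ge n$. Then
$$\mathbb P(n_I\le n)=\prod_{j\ge n}\big(1-e^{-(j+1)^2}\big)^{d2^j},\qquad\mathbb P(n_I>n)\le d\sum_{j\ge n}2^je^{-(j+1)^2}.$$
So $n_I$ can be drawn by the series method, and $\mathbb E2^{n_I}\le Cd$.

Given $n_I$, the exponentials of generations $j\ge n_I$ are independent and truncated. Generation $n_I-1$ is conditioned to contain an exceedance, and we sample it by first drawing the index of the first exceedance. Earlier generations are unconditioned. All these laws are sampled by inversion.

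The record consists of $\xi$, the numbers $n_I$ and the generations below $n_I$. Further coefficients are drawn on demand and stored. For $n\ge n_I$, the path on $I$ is within
$$e_n=C\sqrt d\,(n+1)\,2^{-n/2}|I|^{1/2}$$
of its level-$n$ polygon.

Let $W_*$ be the largest norm of a coefficient in the generations below the $n_I$. Minkowski's and the Cauchy–Schwarz inequalities, with the tail bound on $n_I$, give $\mathbb EW_*^4\le\operatorname{poly}(H)$. Every coefficient of generation $j$ has norm at most $(W_*+\sqrt{2d})(j+1)$. Summing over the generations shows that (i) holds with $\Xi=C(|\xi|+W_*+\sqrt d)$. The moment bound holds under the proposal law, and hence under the accepted law.

**Step 5: testing containment.** We describe the test in (ii). The acceptance test is the case $\mathcal K=[0,\tau]\times K$. In this step, depth is measured in the slices of $\mathcal K$. It is concave on $\mathcal K$.

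Answer no as soon as an examined point lies outside $\mathcal K$. First examine the grid points. Then, on each $I$, examine the level-$n_I$ points and proceed one level at a time.

At level $n$, discard a remaining interval if both its endpoints $y$ have all $2d$ points $y\pm\sqrt d\,e_n\mathbf e_i$ in their slices. Such endpoints have depth at least $e_n$, so the path on that interval lies in $\mathcal K$. Bisect all other intervals. Answer yes when no interval remains.

It suffices to bound the expected cost under the proposal law. We need a shell estimate. Let $Y$ be Gaussian with covariance $b\,\mathrm{Id}$, and let its mean have depth at least $\delta'$ in a convex set. Then
$$\mathbb P(Y\text{ lies in the set and has depth}<\eta)\le Cd^2(\eta/\delta')^{1/2}.\tag{E.3}$$
Indeed, on this event one of the points $Y\pm\sqrt d\,\eta\,\mathbf e_i$ lies outside the set. Integrating along coordinate lines bounds the probability by $Cd^{3/2}\eta/\sqrt b$. For $\eta\le\delta'/2$, Chebyshev's inequality also bounds it by $4db/\delta'^2$. The geometric mean of the two bounds, with weights $2/3$ and $1/3$, gives (E.3).

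Condition on the grid values and assume that they lie in $\mathcal K$. Fix an interval, written $I=[0,h]$. Let $\delta_I$ be the smaller depth of its endpoints, and put $b(s)=s(h-s)/h$. If a level-$n$ interval is bisected, then all level-$n$ points of $I$ lie in $\mathcal K$, and the following event occurs at one of its endpoints $s$:

> $E_{n,s}$: the point at time $s$ lies in its slice with depth less than $\sqrt d\,e_n$, and the path stays within $e_n$ of the slices throughout $I$.

Let $0<s<h$, and condition also on the value at $s$. Take a supporting hyperplane of $\mathcal K$ at the nearest boundary point of the slice, and shift it outward by $e_n$. On $E_{n,s}$, one coordinate of the path stays below the resulting linear barrier. Its distance from the barrier at time $s$ is at most $e'=2\sqrt d\,e_n$. Let $\alpha_0,\alpha_1$ be its distances at times $0$ and $h$.

A bridge of duration $s$ that starts and ends at distances $\alpha,\alpha'$ from a linear barrier avoids it with probability $1-e^{-2\alpha\alpha'/s}$. Also
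$$\alpha_0(1-s/h)+\alpha_1s/h\le e'+|F(s)|.$$
By the inequality of arithmetic and geometric means, the conditional probability of $E_{n,s}$ is at most
$$\min\Big\{1,\frac{4e'^2\alpha_0\alpha_1}{s(h-s)}\Big\}\le\min\Big\{1,\frac{e'^2(e'+|F(s)|)^2}{b(s)^2}\Big\}\le\frac{2e'^2}{b(s)}\Big(1+\frac{|F(s)|^2}{b(s)}\Big).$$
The Cauchy–Schwarz inequality and (E.3) now give
$$\mathbb P(E_{n,s})\le\operatorname{poly}(d,n)\,\frac{2^{-n}h}{b(s)}\,\min\{1,(e_n/\delta_I)^{1/4}\}.$$
The sum of $2^{-n}h/b(s)$ over the interior level-$n$ points is at most $2(n+1)$. The two endpoints of $I$ contribute only when $\delta_I<\sqrt d\,e_n$. Summing over $n$, the expected number of bisections in $I$ is $\operatorname{poly}(d,\log(2+\tau/\delta_I^2))$.

Finally, apply (E.3) to $X^0$ and use the second comparison in Step 3. The proposal probability that the grid values lie in $\mathcal K$ and $\delta_I<\delta e^{-\lambda}$ is at most $Cd^2e^{(\beta-\lambda)/2}$. On the event that the grid values lie in $\mathcal K$, every fixed moment of $\log(2+\tau/\delta_I^2)$ is therefore polynomial in $H$. This proves (ii), and with it the cost bound for the sampler. $\square$

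## Appendix F. Proofs of Lemmas 2, 3 and 4

We treat the left end of the window. The right end follows by time reversal. For an open end, all terms that involve the right end are omitted.

### Geometric estimates

By (2.3), $\varphi(s)^2u(a)\ge a-s$. Hence
$$Z_a(s,y)\le2R/\sqrt{a-s}\qquad(y\in K,\ s<a).\tag{F.1}$$

Let $S$ have order $k+1$. Then $Z_{a'}(\sigma,w)\le1$. This follows from (F.1) if $a'-a_{k+1}=4R^2$. Otherwise $u(a_{k+1})=u(a')/\Gamma$, and $Z_{a'}(\sigma,w)\le4L/\sqrt\Gamma\le1$.

Linear interpolation between the two ends gives
$$|c(s)-\ell(s)|\le\frac{\varphi(s)}{\varphi(\sigma)}|w-\ell(\sigma)|+\frac s{\sigma'}|w'-\ell(\sigma')|\le\varphi(s)\sqrt{u(a')}+\frac{\varphi(s)u(s)}{\sqrt{u(b')}}.$$
Therefore
$$Z_{\tilde a}(s,c(s))\le2\qquad\text{for }\sigma\le s\le\tilde a,\quad\tilde a\in\{a',a\}.\tag{F.2}$$

For $\omega\in B_{a'}$ and $y\in B_a$, we also have
$$|\omega-o_{a'}|\,|y-o_a|\le a-a'.\tag{F.3}$$
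If $a-a'=4R^2$, this follows from the diameter of $K$. Otherwise, by (2.3), the left side is at most
$$4L^2\sqrt{v(a')v(a)}=\frac{4L^2\sqrt\Gamma}{\Gamma-1}\,(a-a')\le a-a' .$$

Finally, $\rho$ is concave, so $\delta(S)\le\rho(s)$ throughout the window. Since $\tau\le CR^2(k+1)$, the parameter of Proposition 4 satisfies $H\le d+CR^2(k+1)+h(S)$.

### Proof of Lemma 2

Put $r_a(s)=\varphi(s)\sqrt{u(a)}$. On $[\sigma,a]$ we have $v_W+\delta^2\le2v\le2r_a^2$ and $v(s)\le T-s$. So $r_a$ varies by a factor of at most $3/2$ on a grid interval, and by a factor of at most $1+2^{-n}$ on a level-$n$ interval.

Let $s$ be the left endpoint of a level-$n$ interval in $[\sigma,a]$, and let $s'$ lie in that interval. Proposition 4(i) and (F.2) give
$$Z_a(s',X_{s'})\le(1+2^{-n})\,Z_a(s,X_s)+8\,\Xi\,2^{-n/3}.$$
Take the least $n$ with $5\,\Xi\,2^{-n/3}\le1/((n+1)(n+2))$. Then $2^n\le C\Xi^4$. For this $n$, the inequality $Z_a(s,X_s)<\lambda_n$ implies $Z_a<\lambda_{n+1}$ on the whole interval.

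Let $\hat\sigma$ be the time obtained in Step 2 using only levels up to $n$. Every level-$n$ point before $\hat\sigma$ has $Z_a<\lambda_n$. So $Z_a<\lambda_{n+1}$ on $[\sigma,\hat\sigma]$, and no finer point stops the path earlier. Thus $\sigma_1=\hat\sigma$. It is computed at expected cost $\operatorname{poly}(H)$, and $Z_a(\sigma_1,X_{\sigma_1})\le4L$.

If $\sigma_1<a$, then $Z_a(\sigma_1,X_{\sigma_1})\ge3L$, and (F.1) gives $a-\sigma_1\le1$. The path lies in $D$ by Proposition 4(iii). Hence $S'$ has order $k$.

The pair $(\sigma_1,\sigma_1')$ takes values in a countable set determined by $S$. The event that it equals $(s,s')$ depends only on the path outside $(s,s')$. By the Markov property, given $S'$ the path on $[\sigma_1,\sigma_1']$ is the confined path on $S'$. This proves the identity for $\mu_S$. $\square$

### Proof of Lemma 3

By Proposition 2 and (F.2), for $\tilde a\in\{a',a\}$,
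$$\mathbb P\Big(\sup_{\sigma\le s\le\tilde a}Z_{\tilde a}(s,X_s)>L\Big)\le\frac{A+2}L\le\frac18 .$$
With the two mirror bounds, this gives $\mathbb P(\mathcal G)\ge1/2$.

The chord from $(a',\omega)$ to $(a,y)$ satisfies $Z_a\le L$ when $\omega\in B_{a'}$ and $y\in B_a$. Proposition 2 therefore gives $J\ge1/2$.

By Proposition 1 and (F.3), the ratio of heat kernels in (3.1) lies in $[e^{-1},e]$. The same ratio for the Gaussian kernel also lies in $[e^{-1},e]$, and it is explicit. The ratio for $q_{a-a'}$ is thus at most $e^2$. So $\chi$ is a product of three coin probabilities:

- the Gaussian ratio divided by $e$;
- the ratio for $q_{a-a'}$ divided by $20$, from Lemma 1(c) and Proposition 4(iv);
- $1/(4J)$, from Lemma 1(b), where the $J$-coin is supplied by Proposition 4(ii).

Since $\chi\ge1/(80e^2)$, the flag has probability at least $\frac12(80e^2)^{-2}\ge2\varepsilon_0$.

On $\mathcal G$ no early stop occurs, so $S'=(a,X_a,b,X_b)$. By the Markov property, the joint density of $(X_{a'},X_a)=(\omega,y)$ and the mirror pair, restricted to $\mathcal G$, factorizes. Its only factor that involves both $\omega$ and $y$ is $p(\omega,y)J(\omega,y)$. Multiplying this factor by $\chi(\omega,y)$ turns it into a function of $\omega$ times $p(o_{a'},y)$. Hence, given the flag, $(X_a,X_b)$ has density proportional to
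$$\mathbf 1_{B_a}(y)\,\mathbf 1_{B_b}(y')\;p_{a-a'}(o_{a'},y)\,p_{b-a}(y,y')\,p_{b'-b}(y',o_{b'}).$$
This does not depend on $S$. For an open end, the factors involving $y'$ are replaced by the probability of surviving for time $t-a$ from $y$.

It remains to bound the cost. The set $\{Z_a\le2L\}$ is convex in space and time. Its slices contain balls of radius $\sqrt{v(a)}\ge\delta(S)$ about each chord used. So Proposition 4(ii) applies both to Step 3 and to the $J$-coin.

The coins call Proposition 4 on $[a',a]$ with
$$\delta=\min\{\delta(S),\operatorname{dep}(X_{a'}),\operatorname{dep}(X_a),\sqrt{a-a'}\}.$$
The parameter of these calls is at most $H+2+2\log^+\big(\delta(S)/\min\{\operatorname{dep}(X_{a'}),\operatorname{dep}(X_a)\}\big)$. By Proposition 4(iii), each fixed moment of this quantity is polynomial in $H$. Steps 1 and 2 have already been bounded. $\square$

### Proof of Lemma 4

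Let $0<\eta\le1/2$. If $\sigma_1<a$, then (F.2) gives
$$|X_{\sigma_1}-c(\sigma_1)|/\varphi(\sigma_1)\ge(3L-2)\sqrt{u(a)}\ge A\sqrt{u(a)}.$$
Proposition 2 and Markov's inequality yield
$$\mathbb P\big(\sigma_1<a,\ u(\sigma_1)-u(\sigma)\le\eta\,u(a)\big)\le\sqrt\eta .$$
Exclude this event, its mirror image, and the event in Proposition 4(iii). The excluded probability is at most $\sqrt\eta\operatorname{poly}(H)$. Put $\Theta=\Gamma^{2k+1}/\eta$.

On the new window, $u(s)/u(t)\in[1/\Theta,\Theta]$. Since $|d\log v/d\log u|\le1$, we also have $v(s)/v(t)\in[1/\Theta,\Theta]$. Since $ds=v\,d\log u$, the length $\tau_1$ of the new window is at most $2\Theta^2v(t)$. Also $\tau_1\le8R^2(2k+1)+2\le\Theta^2$. Thus
$$\tau_1\le2\Theta^2\rho(t)^2 .$$

If $\sigma_1<a$, then (2.3) gives $\sigma_1-\sigma\ge\eta\,v(a)$. If $\sigma_1=a$, then $\sigma_1-\sigma\ge a-a^-\ge\rho(a)^2/2$. In both cases $\sigma_1-\sigma\ge\rho(t)^2/\Theta^2$, and the same bound holds for $\sigma'-\sigma_1'$.

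The variance function of the old window therefore satisfies $v_W\ge\rho(t)^2/(2\Theta^2)$ on the new one. So the new endpoints have squared depth at least $\rho(t)^2/(2\Theta^4)$. It follows that $\tau_1/\delta(S')^2\le4\Theta^6$. We have proved
$$\mathbb P\big(h(S')>8\log(\Gamma^{2k+1}/\eta)\big)\le\sqrt\eta\,\operatorname{poly}(H).$$
Integrating this tail gives the moment bound, because $\log H\le C\big((k+1)\log\Gamma+\log(1+h(S))\big)$.

For $S_k^\circ$, the same bounds on $v$ and on the length hold with $\Theta=\Gamma^{2k+1}$. Its endpoints have depths at least $\rho(a_k)$ and $\rho(b_k)$. This gives the last assertion. $\square$

## Appendix G. Proof of Theorem 2

Put $n=d-1$ and $R_0=10\cdot3^n$, and let $B$ be the closed unit ball of $\mathbb R^n$. For a unit vector $\theta\in\mathbb R^n$, define
$$K_0=[-R_0,R_0]\times B,\qquad K_\theta=\{(s,y)\in K_0:\langle y,\theta\rangle\le1-s/(2R_0)\}.$$
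All these bodies contain the ball of radius $1/2$ and lie in the ball of radius $2R_0$. Write $\lambda(\cdot)$ for the principal Dirichlet eigenvalue of $-\Delta$. Normalize $\psi^2$ to be a probability density, and let $E=\{s\ge R_0/2\}$.

For $K_0$, separation of variables shows that $E$ has $\psi^2$-mass $\frac14-\frac1{2\pi}>0.09$.

For $K_\theta$, each slice with $s\ge R_0/2$ misses a ball of radius $1/8$ inside $B$. We use the Faber–Krahn inequality, which says that a ball minimizes $\lambda$ among sets of the same volume. Since $\lambda(B)\ge n\pi^2/4$, such a slice has eigenvalue at least
$$\lambda(B)(1-8^{-n})^{-2/n}\ge\lambda(B)+\tfrac{\pi^2}2\,8^{-n}.$$
Every other slice has eigenvalue at least $\lambda(B)$. Apply Rayleigh's principle on each slice, and note that $K_\theta\supset[-R_0,0]\times B$. This gives
$$\lambda(B)+\tfrac{\pi^2}2\,8^{-n}\int_E\psi^2\le\lambda(K_\theta)\le\lambda(B)+\frac{\pi^2}{R_0^2}.$$
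Hence $\int_E\psi^2\le2\cdot8^n/R_0^2\le0.02$.

Choose $T$ so that, for $K_0$ and for $K_\theta$, the midpoint law is within $0.01$ of $\psi^2$ in total variation. By rotation invariance, one $T$ serves for all $\theta$. The algorithm's outputs on $K_0$ and on $K_\theta$ then differ by at least $0.03$ in total variation.

Run the algorithm on both bodies with the same randomness. With probability at least $0.03$, the run on $K_0$ must query a point of $K_0\setminus K_\theta$. Such a point has $|y|\le1$ and $\langle y,\theta\rangle>1/2$. For a fixed query and a uniformly random $\theta$, this has probability at most $e^{-n/8}$, by the spherical cap bound [26, Lemma 2.2].

The expected number of queries on $K_0$ is therefore at least $0.03\,e^{n/8}$. Since $R/r=40\cdot3^n$ and $e^{1/8}>3^{1/9}$, the result follows. $\square$

## References

1. R. Herbei, K. Somnath. Interval-constrained Brownian paths: exact interpolation and extrapolation. arXiv:2609.21943 (2026).
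2. L. Devroye. The series method for random variate generation and its application to the Kolmogorov–Smirnov distribution. *Amer. J. Math. Management Sci.* 1 (1981).
3. L. Devroye. On exact simulation algorithms for some distributions related to Brownian motion and Brownian meanders. In *Recent Developments in Applied Probability and Statistics* (2010).
4. S. Herrmann, C. Zucca. Exact simulation of first exit times for one-dimensional diffusion processes. *ESAIM Math. Model. Numer. Anal.* 54 (2020).
5. A. Beskos, S. Peluchetti, G. Roberts. $\varepsilon$-strong simulation of the Brownian path. *Bernoulli* 18 (2012).
6. M. Pollock, A. Johansen, G. Roberts. On the exact and $\varepsilon$-strong simulation of (jump) diffusions. *Bernoulli* 22 (2016).
7. J. Blanchet, J. Jin, H. Liu. Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330 (2026).
8. M. Dyer, A. Frieze, R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM* 38 (1991).
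9. M. Pollock, P. Fearnhead, A. Johansen, G. Roberts. Quasi-stationary Monte Carlo and the ScaLE algorithm. *J. R. Stat. Soc. B* 82 (2020).
10. E. Lee. A quantum analogue of convex optimization. arXiv:2510.02151 (2025).
11. D. Murdoch, P. Green. Exact sampling from a continuous state space. *Scand. J. Statist.* 25 (1998).
12. A. Lee, A. Doucet, K. Łatuszyński. Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770 (2014).
13. M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.* 25 (2016).
14. E. Marinari, G. Parisi. Simulated tempering: a new Monte Carlo scheme. *Europhys. Lett.* 19 (1992).
15. J. Møller, G. Nicholls. Perfect simulation for sample-based inference. Research report, Aalborg University (1999).
16. I. Murray, Z. Ghahramani, D. MacKay. MCMC for doubly-intractable distributions. *Proc. UAI* (2006).
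17. Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *Proc. COLT* (2021).
18. J. Blanchet, X. Chen. Steady-state simulation of reflected Brownian motion and related stochastic networks. *Ann. Appl. Probab.* 25 (2015).
19. I. Corwin, A. Hammond. Brownian Gibbs property for Airy line ensembles. *Invent. Math.* 195 (2014).
20. G. Conforti, M. von Renesse. Couplings, gradient estimates and logarithmic Sobolev inequality for Langevin bridges. *Probab. Theory Related Fields* 172 (2018).
21. L. Mendo. An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. *Stochastic Process. Appl.* 129 (2019).
22. S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *J. ACM* 68 (2021).
23. H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22 (1976).
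24. G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields* 130 (2004).
25. C. Borell. Convex measures on locally convex spaces. *Ark. Mat.* 12 (1974).
26. K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry* (1997).
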